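# Minimax-Optimal SGD-based Exploration for General Parametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Wang and Yang study bandits whose rewards are $L$-Lipschitz in a $d$-dimensional parameter and whose actions each supply a $\mu$-strongly convex loss. For an algorithm based on stochastic gradient descent (SGD), they state a regret bound of order $\sigma(dL/\mu)\sqrt{n\log(n/\delta)}$. We show that, with centered sub-Gaussian gradient noise, the optimal order is
$$\sigma\sqrt{n\log(1/\delta)}\,\min\{\Gamma,\Gamma^{d/(d+2)}\},\qquad \Gamma=\frac L\mu\sqrt{1+\frac d{\log(1/\delta)}}.$$
At fixed confidence, this saves a factor $\sqrt{d\log n}$ and makes the dependence on $L/\mu$ sublinear. The result is one case of a theorem in which curvature is required only on average, and information about the parameter may cost extra regret. For Lipschitz rewards and any fixed positive cost, the minimax regret is $\Theta(n^{(2d+2)/(3d+4)})$. This is smaller than both the explore-then-commit rate and the discretization rate. For large $n$, our upper and lower bounds for Lipschitz rewards match up to universal constants.

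## I. Introduction

In a parametric bandit, one unknown vector determines the mean reward of every action. SGD estimates this vector without storing observations or inverting matrices. Dong, Wang and Yang [1] combine SGD with action elimination for rewards that are only assumed Lipschitz in the parameter. Their main theorem has leading term of order $\sigma(dL/\mu)\sqrt{n\log(n/\delta)}$.

That result has three limitations. First, it has no accompanying lower bound. Second, every action must supply a strongly convex loss, although one scalar reward rarely identifies a vector. Third, the algorithm uses rewards only to estimate the parameter. Rewards also compare actions directly, and this can be cheaper than refining the estimate.

Our algorithm alternates between these two uses. SGD confines the parameter to a ball. The actions recommended by a grid in that ball then compete on their observed rewards. Our contributions are as follows.

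1) **A smaller regret bound.** In the setting of [1], we improve the dependence on $d$ and $L/\mu$ and remove $\log n$ from the leading term. We do not need Hessian smoothness.

2) **A wider model.** Curvature is needed only in expectation over a mini-batch, whose actions may be costly. The Lipschitz condition is replaced by a one-point Hölder condition.

3) **A matching lower bound.** The leading term is optimal jointly in the horizon, dimension, confidence, noise levels, curvature, Lipschitz constant and cost of information.

### A. Related Work

Estimating the parameter and acting greedily is a standard approach. It appears in global bandits, where each arm identifies a scalar parameter [2], and, with forced exploration, in linear bandits [3]. Costly informative actions lead to $n^{2/3}$ regret in sparse linear bandits [4]. The two greedy rows of Table I follow from this approach and known SGD analyses, and we do not claim them as new.

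Discretization gives the exponent $(d+1)/(d+2)$, as in Lipschitz bandits [5]. Eluder-dimension bounds [6] do not give $\sqrt n$ regret here, because a Lipschitz family can have eluder dimension of order $\alpha^{-d}$ at scale $\alpha$. Liu and Wang [7] obtain $\tilde O(\sqrt n)$ regret from curvature under uniform exploration, but require bounded reward Hessians. To our knowledge, the two bold rates in Table I and their lower bounds are new.

Several tools come from earlier work. SGD on shrinking balls follows Hazan and Kale [8]. Our comparison rule is an inflated sample mean, of the kind studied in [9]. Finite-armed regret without logarithmic factors goes back to [10]. Wang [11] uses geometric confidence levels to remove logarithms from phased elimination. Our lower bound combines the bump functions of [5] with a change of measure in the style of [12].

**TABLE I.** Leading regret terms for Lipschitz rewards at fixed confidence. The last three rows show only the dependence on $n$.

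| Method | Information | Regret |
|---|---|---|
| [1] | Free | $\sigma(dL/\mu)\sqrt{n\log n}$ |
| SGD with greedy play | Free | $\sigma(\sqrt dL/\mu)\sqrt n$ |
| **Theorems 1 and 2** | Free | $\boldsymbol{\Theta(\sigma\sqrt n\min\{\Gamma,\Gamma^{d/(d+2)}\})}$, $\Gamma\asymp\sqrt dL/\mu$ |
| Discretization | Unused | $n^{(d+1)/(d+2)}$ |
| Explore, then play greedily | Costly | $n^{2/3}$ |
| **Theorems 1 and 2** | Costly | $\boldsymbol{\Theta(n^{(2d+2)/(3d+4)})}$ |

## II. Preliminaries

At each time $t\ge1$, the learner chooses $x_t\in\mathcal D$ and observes $y_t=r(\theta_\star,x_t)+\epsilon_t$, where $\theta_\star\in\mathbb R^d$ is unknown. Write
$$r^*=\max_{x\in\mathcal D}r(\theta_\star,x),\qquad \Delta(x)=r^*-r(\theta_\star,x),\qquad \mathrm{Reg}(n)=\sum_{t=1}^n\Delta(x_t).$$
Norms are Euclidean. The horizon and the constants in the assumptions are known.

**Assumption 1 (Reward function).** *We have $\|\theta_\star\|\le S$. For some $\beta\in(0,2)$, the learner has a measurable map $x(\cdot):\mathbb R^d\to\mathcal D$ such that*
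$$\Delta(x(\theta))\le2(L\|\theta-\theta_\star\|)^\beta\qquad\text{for all }\theta.$$

If $r$ is $L$-Lipschitz in $\theta$, as in [1], this holds with $\beta=1$ and $x(\theta)\in\arg\max_xr(\theta,x)$.

**Assumption 2 (Noise).** *Given the past and $x_t$, we have $\mathbb E e^{u\epsilon_t}\le e^{u^2\tau^2/2}$ for all $u\in\mathbb R$.*

## III. Algorithm

The learner obtains gradients from mini-batches, which we call *probes*.

**Assumption 3 (Loss function).** *At any $x\in\mathcal D$, the learner can run a probe. It lasts $B$ rounds, incurs regret at most $B(2\Delta(x)+c)$, where $c\ge0$, and supplies a loss with gradient $g$. Given the past and $x$, for all $u,\theta\in\mathbb R^d$:*

- *(a) $\mathbb E\exp(u^\top g(\theta_\star))\le\exp(\sigma^2\|u\|^2/(2B))$;*
- *(b) $\langle\mathbb Eg(\theta),\theta-\theta_\star\rangle\ge\mu\|\theta-\theta_\star\|^2$;*
- *(c) $\|g(\theta)-g(\theta_\star)\|\le L_G\|\theta-\theta_\star\|$.*

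Put $\kappa=L_G/\mu\ge1$. The setting of [1] is the case in which a probe simply plays $x$, so that $B=1$ and $c=0$. Curvature under a fixed exploration distribution is the case $B=1$, $c=\max_x\Delta(x)$.

Condition (a) is our precise reading of the unbiased gradient with noise level $\sigma$ described in [1]. Centering is absent from the formal assumptions there, but some such condition is necessary. The loss $\frac\mu2\|\theta\|^2$ meets those assumptions, yet makes the actions of that algorithm independent of $\theta_\star$. All our comparisons use this reading. It excludes the ridge loss in Example 1 of [1], whose gradient at $\theta_\star$ has mean $\mu\theta_\star$.

Fix $\delta\in(0,1/e]$ and set
$$\iota=\log(1/\delta),\qquad V=\frac{L^2\sigma^2(d+\iota)}{\mu^2},\qquad W=\tau^2\iota.$$
The *critical accuracy* $\alpha>0$ is the solution of
$$\frac{V\max\{\alpha,c\}}{n\alpha^{1+2/\beta}}=\max\{1,Q\}^{2/d},\qquad Q=\frac{n\alpha^2}{W}.\tag{1}$$
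It is unique, since the left side decreases strictly from $\infty$ to $0$ and the right side is nondecreasing.

To interpret (1), consider a regret budget of $n\alpha$. The left side is the squared ratio between the radius SGD can reach and the resolution needed for accuracy $\alpha$. The same budget pays for comparing about $Q$ actions, and a grid of $Q$ points improves the resolution by about $Q^{1/d}$.

Let $A$ be the largest of $1,2,4,\dots$ that is at most $\max\{1,Q^{1/d}/7\}$. Let $K\ge0$ be the least integer with $(LS2^{-K})^\beta\le\alpha$. For $0\le k\le K$, define
$$h_k=S2^{-k},\qquad \rho_k=\min\{S,Ah_k\},\qquad \alpha_k=(Lh_k)^\beta,$$
$$D_k=2(3L\rho_k)^\beta,\qquad \iota_k=\iota+K-k+3,\qquad b_k=\tau^2\iota_k/\alpha_k.$$
With $s=\sigma/\sqrt B$, the SGD parameters are
$$m_k=\left\lceil2000\left(\frac{s^2(d+\iota_k)}{\mu^2\rho_k^2}+\kappa^2\iota_k\right)\right\rceil,\qquad G_k^2=6s^2d+16L_G^2\rho_k^2,\qquad \eta_k=\frac{\rho_k}{G_k\sqrt{m_k}}.$$

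**Algorithm 1: SGD with local comparisons** (stopped after $n$ rounds)

1. Set $z_0=0$, and let $p_0$ be the point mass at $x(0)$.
2. For $k=1,\dots,K$, perform the following two steps.
   - **Localize.** If $\rho_k=S$, set $z_k=0$. Otherwise start at $\theta_1=z_{k-1}$. For $j=1,\dots,m_k$, run a probe at a fresh draw from $p_{k-1}$ and set $\theta_{j+1}=\Pi(\theta_j-\eta_kg_j(\theta_j))$. Here $\Pi$ projects onto the ball of radius $2\rho_k$ about $z_{k-1}$. Let $z_k$ be the average of $\theta_1,\dots,\theta_{m_k}$.
   - **Compare.** If $A=1$, let $p_k$ be the point mass at $x(z_k)$. Otherwise form one candidate $x(\theta)$ for each $\theta\in z_k+(2h_k/\sqrt d)\mathbb Z^d$ with $\|\theta-z_k\|\le2\rho_k$. Let $N_k$ be their number. For $T_k=\lceil N_k(b_k+D_k)/\alpha_k\rceil$ rounds, play a candidate with the largest index
   $$\frac{b_k+\text{its total reward in this step}}{\text{its number of plays in this step}}.$$
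   Unplayed candidates have index $+\infty$. Let $p_k$ be the empirical distribution of these $T_k$ actions.
3. In all remaining rounds, play independent draws from $p_K$.

With a heap for the indices and grid points generated as needed, each round takes $O(d+\log n)$ amortized arithmetic operations. In addition, there is one gradient evaluation per probe and at most $1+K\max\{1,Q\}$ calls to $x(\cdot)$. In the setting of [1], $Q$ does not depend on $n$, so there are $O(\log n)$ such calls.

## IV. Main Theory

Let $R=n\alpha$, with $\alpha$ given by (1).

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(n)\le C_\beta\Big[R+(LS)^\beta Q+B\kappa^2\big((LS)^\beta+cK\big)(\iota+K)\Big],\tag{2}$$
*where $C_\beta$ depends only on $\beta$.*

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Fix $d\ge1$, $\beta\in(0,2)$, $\delta\in(0,1/e]$, $c\ge0$ and $L,S,\sigma,\mu,\tau>0$. For all sufficiently large $n$ and every algorithm, some instance of Assumptions 1–3 has*
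$$\mathbb P\big(\mathrm{Reg}(n)\ge c_0R\big)>\delta.$$
*This instance has finitely many actions, Gaussian noise, $B=2d$ and $\kappa=1$. Its losses are computed from the scalar rewards. If $\beta=1$, its rewards are $L$-Lipschitz in $\theta$.*

Solving (1) with the other parameters fixed gives the following orders of $R$.

| | $0<\beta\le1$ | $1\le\beta<2$ |
|---|---|---|
| $c=0$ | $n^{\frac{(2-\beta)d+2\beta}{2d+4\beta}}$ | $n^{1-\beta/2}$ |
| $c>0$ | $n^{\frac{2d+2\beta}{(2+\beta)d+4\beta}}$ | $n^{\frac{2d+2\beta}{(2+\beta)d+4\beta}}$ |

Since $Q=R\alpha/W=o(R)$ and $K=O(\log n)$, the last two terms in (2) are $o(R)$. Thus $R$ is the minimax regret at confidence $1-\delta$ for large $n$, up to a factor depending only on $\beta$.

For $\beta=1$, equation (1) gives exactly $R=\min\{R_1,R_2\}$, where
$$R_1=\max\big\{(nV)^{1/2},\ (cn^2V)^{1/3}\big\},$$
$$R_2=\max\Big\{n^{1/2}(V^dW^2)^{\frac1{2d+4}},\ \big(n^{2d+2}c^dV^dW^2\big)^{\frac1{3d+4}}\Big\}.$$
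Here $R_1$ is the rate of estimation followed by greedy play. The gain from $R_2$ is unbounded as $Q^{1/d}$ grows. When $Q^{1/d}$ stays bounded, Theorem 2 shows that $R_1$ is already optimal.

**Corollary 1 (The setting of [1]).** *Let $\beta=B=1$, $c=0$, $\tau=\sigma$ and $\Gamma=(L/\mu)\sqrt{1+d/\iota}$. For a universal $C$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(n)\le C\sigma\sqrt{n\iota}\,\min\{\Gamma,\Gamma^{d/(d+2)}\}+CLS\big(\Gamma^2+\kappa^2(\iota+K)\big).$$

This follows from (2), since $V/W=\Gamma^2$ and $Q\le\Gamma^2$.

**Example 1 (Monotone scalar models).** Let $d=1$, and suppose all difference quotients of every $r(\cdot,x)$ lie in $[\mu,L]$. Then $g(\theta)=r(\theta,x)-y$ satisfies Assumption 3 with $B=1$, $c=0$ and $\sigma=\tau$. The leading term is $\sigma(L/\mu)^{1/3}\sqrt{n\log(1/\delta)}$, whereas the bound of [1] is linear in $L/\mu$.

**Example 2 (Pilot measurements).** Suppose $d$ pilot actions have means $\theta_1,\dots,\theta_d$, all other rewards are arbitrary Lipschitz functions, and all gaps are at most one. A probe plays each pilot and uses the loss $\frac1{2d}\sum_j(\theta_j-y_j)^2$. Then $B=d$, $c=1$, $\mu=L_G=1/d$ and $\sigma=\tau/\sqrt d$. The regret is $O(n^{4/7})$ for $d=1$ and $O(n^{3/5})$ for $d=2$.

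## V. Proofs

We use three Chernoff bounds, each valid with probability at least $1-e^{-u}$. If $\xi_1,\dots,\xi_m\in\mathbb R^q$ are adapted and conditionally $s$-sub-Gaussian in every direction, then
$$\sum_j\xi_j\le s\sqrt{2mu}\quad(q=1),\qquad\qquad \sum_j\|\xi_j\|^2\le s^2(2mq+4u).\tag{3}$$
The second bound uses $\mathbb E\exp(\|\xi_j\|^2/(4s^2))\le2^{q/2}$, obtained by integrating the sub-Gaussian inequality against a Gaussian vector. If $X_j\in[0,D]$ are independent with means at most $\bar x$, then $\mathbb Ee^{X_j/D}\le e^{2\bar x/D}$ gives
$$\sum_{j=1}^mX_j\le2m\bar x+Du.\tag{4}$$
We also use that the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$.

### Step 1: Localization

**Lemma 1.** *Suppose $\rho_k<S$ and $\|z_{k-1}-\theta_\star\|\le\rho_{k-1}$. Then $\|z_k-\theta_\star\|\le\rho_k$ with conditional probability at least $1-2e^{-\iota_k}$.*

*Proof.* Since $A$ is a power of two, $\rho_{k-1}=2\rho_k$. Drop the subscript $k$, and write $u=\iota_k$, $e_j=\theta_j-\theta_\star$ and $\xi_j=g_j(\theta_\star)$. The projection ball contains $\theta_\star$, so $\|e_1\|\le2\rho$ and $\|e_j\|\le4\rho$.

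Expand $\|e_{j+1}\|^2\le\|e_j-\eta g_j(\theta_j)\|^2$, sum over $j$, and use (c):
$$\sum_j\langle g_j(\theta_j),e_j\rangle\le\frac{2\rho^2}\eta+\eta\sum_j\big(\|\xi_j\|^2+16L_G^2\rho^2\big).$$
By (3) and $m\ge u$, the right side is at most $3\rho G\sqrt m$, except with probability $e^{-u}$.

Conditionally on the past, $\langle\xi_j,e_j\rangle$ is $4\rho s$-sub-Gaussian. Also $|\langle g_j(\theta_j)-\xi_j,e_j\rangle|\le16L_G\rho^2$. Hence $\langle g_j(\theta_j),e_j\rangle$ minus its conditional mean is $(4\rho s+16L_G\rho^2)$-sub-Gaussian. By (b), (3) and convexity, except with a further probability $e^{-u}$,
$$\mu m\|z_k-\theta_\star\|^2\le\mu\sum_j\|e_j\|^2\le\rho\sqrt m\,\big[3G+(4s+16L_G\rho)\sqrt{2u}\big].$$
The square of the bracket is at most
$$27G^2+96s^2u+1536L_G^2\rho^2u\le2000\big(s^2(d+u)+L_G^2\rho^2u\big)\le\mu^2\rho^2m.$$
The claim follows. ∎

### Step 2: Comparison of actions

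**Lemma 2.** *Suppose $A>1$ and $\|z_k-\theta_\star\|\le\rho_k$. Then $N_k\le Q\min\{1,2^k/A\}$, and every candidate has gap at most $D_k$. With conditional probability at least $1-3e^{-\iota_k}$, the comparison step has regret at most $8\alpha_kT_k$.*

*Proof.* The grid cells of the candidates are cubes of side $2h_k/\sqrt d$ inside a ball of radius $3\rho_k$. Comparing volumes gives
$$N_k\le(7\rho_k/h_k)^d=(7\min\{2^k,A\})^d.$$
Since $A>1$, we have $(7A)^d\le Q$, which proves the first claim.

Each grid point used is within $3\rho_k$ of $\theta_\star$, and one is within $h_k$. By Assumption 1, all candidates have gap at most $D_k$, and one has gap at most $2\alpha_k$. Call the latter *good*. We now write $N,T,b,D,u$ for $N_k,T_k,b_k,D_k,\iota_k$.

Apply Ville's inequality to the exponential supermartingale of the good candidate's noise, with parameter $-\alpha_k/\tau^2$. Except with probability $e^{-u}$, its first $j$ noises sum to at least $-j\alpha_k/2-b$, simultaneously for all $j$. Its index is then always at least $r^*-3\alpha_k$, and so is the index of every chosen candidate.

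Consider a candidate played $j\ge1$ times in total. Its index just before its last play shows that its first $j-1$ rewards sum to at least $(j-1)(r^*-3\alpha_k)-b$. This is also true when $j=1$. Its last reward, at time $t$, is at least $r^*-D-|\epsilon_t|$. Summing over candidates and applying Cauchy–Schwarz to the last plays gives
$$\sum_t\Delta(x_t)=\sum_t(r^*-y_t)+\sum_t\epsilon_t\le3\alpha_kT+N(b+D)+\Big(N\sum_t\epsilon_t^2\Big)^{1/2}+\sum_t\epsilon_t.$$
The definition of $T$ gives $N(b+D)\le\alpha_kT$ and $N\tau^2u\le\alpha_k^2T$. By (3), except with probability $2e^{-u}$, the last two terms are at most $\sqrt6\,\alpha_kT$ and $\sqrt2\,\alpha_kT$. Finally, $4+\sqrt6+\sqrt2<8$. ∎

### Step 3: Regret bound

*Proof of Theorem 1.* Gaps are nonnegative, so it suffices to bound the regret of all $K$ phases followed by $n$ draws from $p_K$. Below, $C$ depends only on $\beta$.

Consider the statements
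$$\|z_k-\theta_\star\|\le\rho_k,\qquad \mathbb E_{x\sim p_k}\Delta(x)\le8\alpha_k,\qquad \max_{x\in\operatorname{supp}p_k}\Delta(x)\le D_k.\tag{5}$$
They hold for $k=0$, and Lemmas 1 and 2 carry them from $k-1$ to $k$. When $\rho_k=S$, the first statement is immediate. When $A=1$, the other two follow from the first and Assumption 1.

We also apply (4) to the draws in each localization step, with $u=\iota_k$, and to the final draws, with $u=\iota_K$. The total failure probability is at most $6\sum_{k=1}^Ke^{-\iota_k}+e^{-\iota_K}<\delta$. Assume that no failure occurs.

The final draws cost at most $16n\alpha_K+D_K\iota_K\le16R+C(LS)^\beta\iota$. This settles the case $K=0$. Otherwise $2^{-\beta}\alpha<\alpha_K\le\alpha$ and $\alpha_k=2^{\beta(K-k)}\alpha_K$.

If $\rho_k<S$, then (4), (5) and Assumption 3 bound the cost of localization by
$$CB\big[m_k(\alpha_k+c)+D_k\iota_k\big]\le C\left[\frac{L^2\sigma^2(d+\iota_k)(\alpha_k+c)}{\mu^2A^2\alpha_k^{2/\beta}}+B\kappa^2(D_k+c)\iota_k\right].$$
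Since $\sum_{j\ge0}(j+4)2^{-(2-\beta)j}<\infty$, the first terms sum to at most
$$\frac{CV\max\{\alpha,c\}}{A^2\alpha^{2/\beta}}\le CR.$$
Here we used (1) and $A\ge\max\{1,Q\}^{1/d}/14$. Over these phases $D_k$ decreases geometrically, so the second terms sum to at most $CB\kappa^2((LS)^\beta+cK)(\iota+K)$.

If $A>1$, comparison step $k$ costs at most $16N_k(b_k+D_k)$. By Lemma 2,
$$\sum_kN_kb_k\le CQW/\alpha=CR,$$
$$\sum_kN_kD_k\le CQ(LS)^\beta\sum_k\min\{2^k/A,(A/2^k)^\beta\}\le CQ(LS)^\beta.$$
Adding these costs proves (2). ∎

### Step 4: Lower bound

*Proof of Theorem 2.* Let $\lambda=1/2000$, $\varepsilon=\lambda^2/10^6$ and $v=\sigma/\mu$. Define
$$h=\frac{\varepsilon\alpha^{1/\beta}}L,\qquad \gamma=(Lh)^\beta\in[\varepsilon^2\alpha,\alpha],\qquad m=\frac{n\gamma}{\max\{\gamma,c\}},$$
$$a=\min\Big\{\frac{2\sqrt d\,\tau}v,\frac{\lambda\gamma}h\Big\},\qquad \tau_0=\frac{av}{2\sqrt d}\le\tau,$$
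$$w_1=\frac v8\sqrt{\frac{d+\iota}{dm}},\qquad w_2=\frac{\max\{\gamma,c\}}a,\qquad w=\min\{w_1,w_2\}.$$
These choices give
$$aw\le\gamma+c,\qquad ma^2w^2/\tau_0^2\le(d+\iota)/16.\tag{6}$$
Since $R\to\infty$, we have $m\to\infty$. Take $n$ large enough that $\sqrt d\,w_1\le S$.

**The instances.** Let $\theta^1,\dots,\theta^N$ be a maximal subset of $[0,w]^d$ with pairwise distances at least $2h$. The balls of radius $2h$ about these points cover the cube, so
$$N\ge\big(\sqrt d\,w/(9h)\big)^d.\tag{7}$$
Put $f_i(\theta)=\gamma(1-\|\theta-\theta^i\|/(2h))_+$. Each label $i\in[N]$ has one *plain* action and $2d$ *signed* actions, with means
$$r(\theta,(i,0))=f_i(\theta),\qquad r(\theta,(i,\pm j))=f_i(\theta)-\frac c2-a\big(\pm(\theta_j-\theta^i_j)\big)_+\quad(j\in[d]).$$
The noise is independent Gaussian, with standard deviation $\tau$ for plain actions and $\tau_0$ for signed actions. All rewards are $(\gamma/h)$-Lipschitz, and $\gamma/h=L$ when $\beta=1$.

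Let $P_l$ be the law under $\theta_\star=\theta^l$. Then $f_i(\theta_\star)=\gamma\mathbf 1\{i=l\}$ and $r^*=\gamma$. Let $x(\theta)=(i,0)$, where $\theta^i$ is nearest to $\theta$. This action maximizes $r(\theta,\cdot)$. Its gap is zero if $\|\theta-\theta^l\|<h$ and at most $(Lh)^\beta$ otherwise. Thus Assumptions 1 and 2 hold.

A probe at an action $x$ with label $i$ plays the $2d$ signed actions with that label. By (6), their average gap is at most
$$c/2+(\gamma+aw/2)\mathbf 1\{i\ne l\}\le2\Delta(x)+c.$$
Set $Z_j=\theta_j^i+(y_{(i,-j)}-y_{(i,+j)})/a$. Then $Z\sim\mathcal N(\theta_\star,v^2I/(2d))$. The loss $\frac\mu2\|\theta-Z\|^2$ therefore satisfies Assumption 3 with $B=2d$ and $L_G=\mu$.

**Consequences of small regret.** Suppose, for a contradiction, that $P_l(\mathrm{Reg}(n)<n\gamma/2)\ge1-\delta$ for every $l$. On this event, label $l$ is played more than $n/2$ times, and at most $m$ signed actions are played. Modify the learner to halt rather than exceed $m$ signed plays.

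Let $H_l$ be the sum, over plays with label $l$, of $\gamma^2$ divided by the noise variance of the action played. On every trajectory,
$$\sum_lH_l\le H:=\frac{n\gamma^2}{\tau^2}+\frac{m\gamma^2}{\tau_0^2}.$$
Let $F_l$ be the event that $H_l>\iota/16$ or that label $l$ is played more than $n/2$ times. Then
$$P_l(F_l)\ge1-\delta,\qquad \sum_l\mathbf 1_{F_l}\le1+16H/\iota.\tag{8}$$

**Change of measure.** Define a reference law $P_0$ by replacing every $f_i$ with zero and setting $\theta=0$ in the reward formulas. Fix $l$. Stop the history when an action triggering $F_l$ is selected, before its reward is observed, or otherwise when the learner finishes. This stopped history determines $F_l$.

Let $\zeta_t$ be the difference between the means under $P_l$ and $P_0$ at time $t$, divided by the noise standard deviation. The mean difference has absolute value at most $\gamma\mathbf 1\{\text{label }l\}+aw\mathbf 1\{\text{signed}\}$. By (6), along the stopped history,
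$$\sum_t\zeta_t^2\le\frac\iota8+\frac{d+\iota}8\le E:=\frac38\max\{d,\iota\}.$$
If $\Lambda$ is the stopped likelihood ratio $dP_l/dP_0$, then $\Lambda^2\exp(-\sum_t\zeta_t^2)$ is the terminal value of a mean-one $P_0$-martingale. Hence $\mathbb E_0\Lambda^2\le e^E$. The same argument applies with the laws exchanged. By Cauchy–Schwarz,
$$P_l(F_l)^2\le e^EP_0(F_l),\qquad P_0(F_l^c)^2\le e^EP_l(F_l^c).$$
If $d\ge\iota$, the first inequality gives $P_0(F_l)\ge e^{-d}/4$. If $d<\iota$, the second gives $P_0(F_l^c)\le e^{-5\iota/16}<3/4$. In both cases $P_0(F_l)\ge e^{-d}/4$. Taking $P_0$-expectations in (8) yields
$$N\le4e^d(1+16H/\iota).\tag{9}$$

**Case $w=w_1$.** Since $m\le n\alpha/\max\{\alpha,c\}$, equation (1) gives
$$\frac{v^2(d+\iota)}{mh^2}\ge\varepsilon^{-2}\max\{1,Q\}^{2/d}\ge1.$$
By (7), $N\ge(72\varepsilon)^{-d}\max\{1,Q\}$. On the other hand, the definition of $\tau_0$ gives
$$H\le\frac{2n\gamma^2}{\tau^2}+\frac{4dmh^2}{\lambda^2v^2}\le2Q\iota+\frac{4d(d+\iota)}{\lambda^2}.$$
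Using $d+\iota\le2d\iota$ and $d^2\le e^d$ in (9), we obtain $N\le(5000/\lambda^2)^d\max\{1,Q\}$. This contradicts the choice of $\varepsilon$.

**Case $w=w_2$.** Now (7) and $a\le\lambda\gamma/h$ give $N\ge(9\lambda)^{-d}>200^d$. Also $n\gamma^2\le m\max\{\gamma,c\}^2=ma^2w^2$. By (6),
$$H\le2n\gamma^2/\tau_0^2\le(d+\iota)/8.$$
Then (9) gives $N\le4e^d(1+4d)\le150^d$, again a contradiction.

The theorem follows with $c_0=\varepsilon^2/2$. ∎

**Remark (Every action informative).** For $c=0$, the lower bound also holds with $B=1$. Keep only the plain actions and take $w=w_1$. In each round, additionally reveal the loss $\frac\mu2\|\theta-Z_t\|^2$, with independent $Z_t\sim\mathcal N(\theta_\star,v^2I)$. These observations contribute at most $ndw^2/v^2=(d+\iota)/64$ to $\sum_t\zeta_t^2$, and $\sum_lH_l\le Q\iota$. The first case above applies unchanged, so the leading term of Corollary 1 is optimal.

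In this variant, a learner that uses only the losses, as the algorithm of [1] does, behaves identically for every $\tau$. Taking $\tau$ large gives it a lower bound of $c_0\sqrt{nV}$ when $\beta=1$. Direct use of the rewards is therefore necessary for sublinear dependence on $L/\mu$.

## VI. Conclusion

Combining SGD with local comparisons improves the regret bound of [1] and attains the minimax rate, whether information about the parameter is free or costly. Equation (1) determines this rate in every regime considered. We have not optimized the numerical constants or the lower-order terms, and the algorithm needs the problem constants as input. Whether the same rate is attainable without knowing them remains open.
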